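# Global Convergence of the Unmodified BFGS Update with a Cautious Line Search for Almost Every Nonconvex Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BFGS method can fail on nonconvex functions, and the standard remedies alter or skip its update. We show that, with a suitable line search, the unmodified update fails only on exceptional functions. The search may be the exact search that stops at the first stationary point. It may also be the usual doubling and bracketing search for the strong Wolfe conditions, provided that the length of the first trial step tends to zero, however slowly. Let $f$ be any function with a locally Lipschitz gradient. For almost every $h$ in an explicit finite-dimensional space of bounded smooth functions, the method applied to $f+h$ gives $\liminf\|g_k\|=0$ from every starting point with a bounded level set and every positive definite initial matrix. The same holds for $f$ itself after almost every small change of variables from an explicit family. The results extend to the restricted Broyden class with parameter bounded away from the DFP value.

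**Key words:** unconstrained optimization, BFGS method, global convergence, nonconvex function, generic property

## 1 Introduction

Powell [16] proved that the BFGS method with a Wolfe line search converges globally on smooth convex functions with bounded level sets. Byrd, Nocedal and Yuan [2] extended his theorem to the restricted Broyden class, excluding DFP. For nonconvex functions, Li and Fukushima obtained global convergence by shifting the gradient difference [8], and then by a cautious rule that skips some updates [9]. Further developments of the latter idea can be found in [11]. In the experiments of [9] the cautious rule was usually inactive, which led Li and Fukushima to suggest that the ordinary method is cautious by itself in practice.

The ordinary method is now known to fail on some functions. Dai [3] gave an example for Wolfe searches, and Mascarenhas [12] gave one for exact searches. In the later examples [4, 13] the function is convex along each search line, and in [13] its level sets are bounded. Diao [5] has constructed examples, with unbounded iterates, for all values of the Wolfe constants. The positive results closest to ours concern exact searches. Pu and Yu [18] showed that if the iterates converge, then their limit is stationary. Powell [17] proved global convergence in two variables, for bounded level sets, when each search stops at the first local minimizer.

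These results leave open whether a typical nonconvex function needs any safeguard on the update. We show that it does not, provided that the line search does not take long steps blindly. For the line searches of Section 2, functions with locally Lipschitz gradients, and starting points with bounded level sets, we prove the following.

- For every $f$ and almost every perturbation $h$ from a fixed finite-dimensional space, the method applied to $f+h$ satisfies $\liminf\|g_k\|=0$. One null set of perturbations serves for all starting points, all initial matrices and all admissible stepsizes.
- For every $f$, the same conclusion holds after almost every small change of variables from a fixed finite-dimensional family. Such a change leaves the optimization problem itself intact.
- By enlarging the families, the codimension of the exceptional sets can be made arbitrarily large.

The main step is a geometric description of failure, valid for all strong Wolfe steps. If the steps tend to zero and the gradients stay away from zero, then some affine subspace is tangent to a level surface of $f$ at infinitely many points. Its proof pairs the usual trace recurrence with a second recurrence that controls changes in the search direction. For exact searches, the joint use of the traces of a quasi-Newton matrix and its inverse goes back to Powell [15]. Our use of a finite-dimensional space of perturbations follows the idea of prevalence in [7].

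Section 2 describes the algorithm. Section 3 proves global convergence under a geometric condition on $f$, and superlinear convergence under the usual local assumptions. Section 4 shows that the geometric condition almost always holds.

Notation: We assume $n\ge2$. The gradient and Hessian of $f$ are written $g$ and $G$, and $f_k=f(x_k)$, $g_k=g(x_k)$. A point $x$ is *regular* if $g(x)\ne0$. Norms are Euclidean, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2 Algorithm

We seek to minimize a continuously differentiable function $f:R^n\to R$ by the iteration

$$x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-B_k^{-1}g_k. \tag{2.1}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the matrix is updated by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{2.2}$$

where $0\le\phi_k\le\bar\phi<1$. The ordinary BFGS formula is the case $\phi_k=0$.

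Write $\psi(t)=f(x_k+tp_k)$. For constants $0<\sigma_1<\sigma_2<1$, the strong Wolfe conditions are

$$\psi(\lambda_k)\le\psi(0)+\sigma_1\lambda_k\psi'(0),\qquad |\psi'(\lambda_k)|\le\sigma_2|\psi'(0)|. \tag{2.3}$$

They allow a long step over a hill to a point of nearly the same height. The following three rules limit such steps. Fix $\sigma_3>0$ and any positive sequence $\tau_k\to0$.

**Rule E (exact search).** Choose $\lambda_k>0$ such that $\psi'(\lambda_k)=0$ and $\psi$ is nonincreasing on $[0,\lambda_k]$. The first positive stationary point of $\psi$ is such a choice.

**Rule B (bracketing search).** Let $t_0=0$ and $t_i=2^{i-1}\min\{1,\tau_k/\|p_k\|\}$ for $i\ge1$. Find the first $i\ge1$ at which one of the inequalities

$$\psi(t_i)\le\psi(0)+\sigma_1t_i\psi'(0),\qquad \psi(t_i)\le\psi(t_{i-1}),\qquad \psi'(t_i)<\sigma_2\psi'(0) \tag{2.4}$$

fails. Choose any $\lambda_k\in(t_{i-1},t_i]$ satisfying (2.3) and $\psi(\lambda_k)\le\psi(t_{i-1})$, taking $t_i$ if it qualifies.

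**Rule C (cautious acceptance).** Choose, by any procedure, a stepsize $\lambda_k>0$ satisfying (2.3) and $f_k-f_{k+1}\ge\sigma_3\|s_k\|^2$.

Rule B is the standard scheme of [14, Section 3.5], with doubling and with a cap on the first trial step. The accepted step may be much longer than $\tau_k$. The extra inequality in Rule C comes from the line search (3.25) of [9]. It allows one to keep the output of any strong Wolfe routine and to call Rule B only when that inequality fails.

**Algorithm 1**

**Step 0** Take $x_0\in R^n$ and a symmetric positive definite $B_0$. Set $k:=0$.

**Step 1** Stop if $g_k=0$. Otherwise compute $p_k=-B_k^{-1}g_k$.

**Step 2** Obtain $\lambda_k$ from Rule E, B or C. The rule may vary with $k$.

**Step 3** Compute $x_{k+1}$ from (2.1) and $B_{k+1}$ from (2.2).

**Step 4** Increase $k$ by one and return to Step 1.

**Remark.** Each rule gives $y_k^Ts_k>0$, so every $B_k$ is positive definite and $\{f_k\}$ decreases. Rule C need not be satisfiable, but Rules E and B are whenever $\{x\mid f(x)\le f_0\}$ is bounded. For Rule B, boundedness ends the doubling. At the final index $i$ there is a first $t\in(t_{i-1},t_i]$ with $\psi'(t)=\sigma_2\psi'(0)$, since otherwise all of (2.4) would hold. This $t$ is acceptable.

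Below we consider only runs that do not stop at Step 1.

## 3 Global Convergence

The following assumption is in force in this section.

**Assumption A:** The gradient of $f$ is locally Lipschitz on $R^n$, and the level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

Let $L>0$ be a Lipschitz constant of $g$ on the convex hull of $\Omega$, and let $f_*=\lim f_k$. Define

$$a_k=-g_k^Ts_k,\qquad \gamma_k=g_k^TB_k^{-1}g_k,\qquad q_k=\frac{s_k}{a_k}=\frac{p_k}{\gamma_k},\qquad \kappa_k=\frac{y_k^Ts_k}{a_k},$$

and

$$u_k=\frac{\|s_k\|^2}{a_k}=q_k^Ts_k=a_k\|q_k\|^2.$$

Thus $q_k$ is the search direction normalized by $g_k^Tq_k=-1$. We first collect what is needed from the line search.

**Lemma 3.1** *(a) If every step satisfies (2.3) or Rule E, then*

$$|\kappa_k-1|\le\sigma_2,\qquad u_k\ge(1-\sigma_2)/L,\qquad \|q_k\|\to\infty. \tag{3.1}$$

*(b) Suppose that, in Algorithm 1, $x_k\to x$ and $s_k\to s\ne0$ along a subsequence. Then there is $v\ne0$ such that*

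$$f(x+2^{-j}v)=f(x),\qquad j=0,1,2,\ldots. \tag{3.2}$$

**Proof** (a) The first inequality is immediate. The second follows from $(1-\sigma_2)a_k\le y_k^Ts_k\le L\|s_k\|^2$. Under (2.3) we get

$$f_k-f_{k+1}\ge\sigma_1a_k\ge\frac{\sigma_1(1-\sigma_2)}{L\|q_k\|^2}. \tag{3.3}$$

Under Rule E, the number $t=a_k/(L\|s_k\|^2)$ is at most one. Hence

$$f_{k+1}\le f(x_k+ts_k)\le f_k-\frac1{2L\|q_k\|^2}.$$

Since $f_k-f_{k+1}\to0$, it follows that $\|q_k\|\to\infty$.

(b) We have $f(x)=f_*$. Rule C occurs only finitely often in the subsequence, so we may assume that it uses only Rule E or only Rule B. Under Rule E, the values of $f$ on $[x_k,x_{k+1}]$ lie in $[f_{k+1},f_k]$, and we take $v=s$.

Under Rule B, let $i_k$ be the final index $i$. Since $\|s_k\|\le2^{i_k-1}\tau_k$, we have $i_k\to\infty$. For large $k$, the vector $\hat s_k=t_{i_k-1}p_k$ has length between $\|s_k\|/2$ and $\|s_k\|$. Let $v\ne0$ be an accumulation point of these vectors. For $0\le j\le i_k-2$, the point $x_k+2^{-j}\hat s_k$ is a trial point that passed (2.4), so its function value lies in $[f_{k+1},f_k]$. Taking limits gives (3.2). $\square$

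The next lemma is our main tool. It concerns the matrices

$$P_k=B_k^{-1}-\gamma_kq_kq_k^T,$$

which satisfy $P_k\succeq0$ and $P_kg_k=0$.

**Lemma 3.2** *Suppose that $|\kappa_k-1|<1$. Then there is a number $\theta_k$ with $|\theta_k|\le a_k/\gamma_k$ such that $d_k=q_{k+1}-(1-\theta_k)q_k$ satisfies*

$$P_{k+1}+\gamma_{k+1}d_kd_k^T\preceq P_k+2a_kq_kq_k^T. \tag{3.4}$$

*For the BFGS formula, $\theta_k=0$ and*

$$P_{k+1}+\gamma_{k+1}(q_{k+1}-q_k)(q_{k+1}-q_k)^T=P_k+(y_k^Ts_k)q_kq_k^T. \tag{3.5}$$

**Proof** We omit the index $k$ and write $+$ for $k+1$. Put $\tilde B=B-gg^T/\gamma$. Since $Bq=-g/\gamma$, we have $\tilde Bq=0$, and (2.2) reads

$$B_+=\tilde B+\frac{yy^T}{\kappa a}+\frac\phi\gamma\Big(g+\frac y\kappa\Big)\Big(g+\frac y\kappa\Big)^T. \tag{3.6}$$

Define

$$\omega=1-\frac1\kappa,\qquad \frac1\beta=\frac1{\kappa a}+\frac{\phi\omega^2}\gamma,\qquad \theta=\frac{\beta\phi\omega}\gamma.$$

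Then $0<\beta\le\kappa a\le2a$ and $|\theta|\le|\kappa-1|a/\gamma\le a/\gamma$. Let

$$X=\tilde B+\frac{gg^T}{\beta},\qquad Q=P+\beta qq^T.$$

From $\tilde BP=I+gq^T$, $Pg=0$ and $\tilde Bq=0$ we obtain $XQ=I$. In particular, $X$ is positive definite.

Take any $z$ with $g_+^Tz=-1$, and put $t=1+g^Tz$. Then $y^Tz=-t$ and $g^T(z-(1-\theta)q)=t-\theta$. Completing the square in $t$ gives

$$\begin{aligned}z^TB_+z&=z^T\tilde Bz+\frac{t^2}{\kappa a}+\frac\phi\gamma(\omega t-1)^2\\&=z^T\tilde Bz+\frac{(t-\theta)^2}\beta+c\\&=(z-(1-\theta)q)^TX(z-(1-\theta)q)+c,\end{aligned} \tag{3.7}$$

where $c\ge0$ does not depend on $z$. We draw two conclusions.

First, the quadratic forms of $B_+$ and $X$ agree on $g_+^\perp$. If the columns of $N$ are a basis of $g_+^\perp$, then every positive definite $Y$ satisfies

$$Y^{-1}-\frac{Y^{-1}g_+g_+^TY^{-1}}{g_+^TY^{-1}g_+}=N(N^TYN)^{-1}N^T,$$

as one checks by applying both sides to $g_+$ and to $YN$. Taking $Y=B_+$ and $Y=X$, we find

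$$P_+=Q-\frac{Qg_+g_+^TQ}{g_+^TQg_+}. \tag{3.8}$$

Second, $q_+$ minimizes $z^TB_+z$ subject to $g_+^Tz=-1$, and the minimum is $1/\gamma_+$. By (3.7), the vector $Xd$ is therefore a multiple of $g_+$. Thus $d=\rho Qg_+$ for some $\rho$, and

$$\rho^2g_+^TQg_+=d^TXd=\frac1{\gamma_+}-c\le\frac1{\gamma_+}.$$

Together with (3.8), this gives $P_++\gamma_+dd^T\preceq Q$, and hence (3.4). If $\phi=0$, then $c=\theta=0$ and $\beta=y^Ts$, which gives (3.5). $\square$

We now combine (3.4) with the trace of $B_k$. Put

$$w_k=u_k+\frac1{\gamma_k}+\frac1{\gamma_{k+1}}+\|q_{k+1}-q_k\|.$$

**Lemma 3.3** *Suppose that (3.1) holds, $s_k\to0$, and $\|g_k\|\ge\delta>0$ for all $k$. Then there is a constant $C>0$ such that*

$$\sum_{j<k}w_j\le C\sum_{j<k}u_j,\qquad \forall k\ge1. \tag{3.9}$$

**Proof** Write $U_k=\sum_{j<k}u_j$. Since $U_k\ge u_0>0$, additive constants are $O(U_k)$. By (3.6),

$$\operatorname{tr}B_{j+1}=\operatorname{tr}B_j-\frac{\|g_j\|^2-\phi_j\|g_j+y_j/\kappa_j\|^2}{\gamma_j}+\frac{\|y_j\|^2}{\kappa_ja_j}.$$

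The last term is at most $L^2u_j/(1-\sigma_2)$. Since $y_j\to0$, the numerator of the middle term is at least $c_1=(1-\bar\phi)\delta^2/2$ from some index $j_1$ on. Moreover, $c_1/\gamma_k\le\|g_k\|^2/\gamma_k\le\operatorname{tr}B_k$. Summation gives

$$c_1\sum_{j=j_1}^k\frac1{\gamma_j}\le\operatorname{tr}B_{j_1}+\frac{L^2U_k}{1-\sigma_2},\qquad k\ge j_1.$$

Hence $\sum_{j\le k}1/\gamma_j=O(U_k)$. Taking traces in (3.4), we also have

$$\sum_{j<k}\gamma_{j+1}\|d_j\|^2\le\operatorname{tr}P_0+2U_k.$$

The Cauchy–Schwarz inequality now yields $\sum_{j<k}\|d_j\|=O(U_k)$. Finally,

$$\|q_{j+1}-q_j\|\le\|d_j\|+|\theta_j|\,\|q_j\|\le\|d_j\|+\frac{\|s_j\|}{\gamma_j},$$

and $\{s_j\}$ is bounded. These estimates prove (3.9). $\square$

We say that an affine subspace $E$ is *tangent at $z$ to the level surface* $\{f=c\}$ if $z\in E$, $f(z)=c$, $g(z)\ne0$, and $g(z)^T(z'-z)=0$ for all $z'\in E$.

**Theorem 3.1** *Let Assumption A hold, and let $\{x_k\}$ be generated by (2.1) and (2.2) with any steps satisfying (2.3) or Rule E. If $s_k\to0$ and $\liminf\|g_k\|>0$, then some affine subspace is tangent to $\{f=f_*\}$ at infinitely many accumulation points of $\{x_k\}$.*

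**Proof** There is $\delta>0$ with $\|g_k\|\ge\delta$ for all $k$. Take $C$ from Lemma 3.3 and put $r=1/(16C)$. By (3.1), the series $\sum w_k$ diverges.

We first divide the iterations into blocks. Choose $k_0$ such that $\|s_k\|\le r$ for $k\ge k_0$. Given $k_\nu$, let $k_{\nu+1}$ be the first $k>k_\nu$ with $\|x_k-x_{k_\nu}\|\ge r$, or $\infty$ if there is none. Let $i=k_\nu$, and let $k$ be an integer with $i<k\le k_{\nu+1}$. Summation by parts gives

$$\sum_{l=i}^{k-1}u_l=\sum_{l=i}^{k-1}q_l^Ts_l=q_{k-1}^T(x_k-x_i)-\sum_{l=i}^{k-2}(q_{l+1}-q_l)^T(x_{l+1}-x_i).$$

All the differences of iterates on the right have length at most $2r$. Also,

$$\|q_{k-1}\|\le\min_{i\le l<k}\|q_l\|+\sum_{l=i}^{k-1}w_l.$$

By the choice of $r$, it follows that

$$C\sum_{l=i}^{k-1}u_l\le\frac18\min_{i\le l<k}\|q_l\|+\frac14\sum_{l=i}^{k-1}w_l. \tag{3.10}$$

If $k_{\nu+1}=\infty$, then (3.9) and (3.10) bound the partial sums of $\sum w_k$, which is impossible. So every $k_\nu$ is finite.

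Let $I_\nu=\{k_\nu,\ldots,k_{\nu+1}-1\}$, and define

$$W_\nu=\sum_{l\in I_\nu}w_l,\qquad A_\nu=\sum_{l\in I_\nu}a_l,\qquad \mu_\nu=\min_{l\in I_\nu}\|q_l\|.$$

By (3.9) and (3.10), there is a constant $c_2$ such that

$$\frac34\sum_{\nu\le K}W_\nu\le c_2+\frac18\sum_{\nu\le K}\mu_\nu,\qquad\forall K.$$

Since $\sum W_\nu=\infty$, we cannot have $\mu_\nu<4W_\nu$ for all large $\nu$. Hence infinitely many blocks satisfy $W_\nu\le\mu_\nu/4$. Call these blocks *good*. As $a_l=u_l/\|q_l\|^2$, we have $A_\nu\le W_\nu/\mu_\nu^2$. Every good block therefore satisfies

$$A_\nu W_\nu\le\frac1{16},\qquad A_\nu\le\frac1{4\mu_\nu}. \tag{3.11}$$

Next we show that, in a good block, later iterates lie almost on the tangent hyperplanes at earlier ones. Fix $i\in I_\nu$, and put

$$\zeta_l=g_i^Tq_l,\qquad \bar\zeta=\max_{i\le l<k_{\nu+1}}|\zeta_l|.$$

Let $i\le j<k_{\nu+1}$. Sum (3.4) from $i$ to $j-1$ and evaluate the resulting quadratic forms at $g_i$. Since $P_ig_i=0$ and $P_j\succeq0$, we get

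$$\sum_{l=i}^{j-1}\gamma_{l+1}(g_i^Td_l)^2\le2\sum_{l=i}^{j-1}a_l\zeta_l^2\le2A_\nu\bar\zeta^2.$$

Now $\zeta_i=-1$ and $\zeta_{l+1}-\zeta_l=-\theta_l\zeta_l+g_i^Td_l$. By the Cauchy–Schwarz inequality and (3.11),

$$\begin{aligned}|\zeta_j|&\le1+\bar\zeta\sum_{l=i}^{j-1}\frac{a_l}{\gamma_l}+\Big(\sum_{l=i}^{j-1}\frac1{\gamma_{l+1}}\Big)^{1/2}(2A_\nu)^{1/2}\bar\zeta\\&\le1+\big(A_\nu W_\nu+\sqrt{2A_\nu W_\nu}\big)\bar\zeta\\&\le1+\tfrac12\bar\zeta.\end{aligned}$$

Thus $\bar\zeta\le2$. Since $g_i^Ts_l=a_l\zeta_l$, we conclude that

$$|g_i^T(x_j-x_i)|\le2A_\nu\le\frac1{2\mu_\nu},\qquad k_\nu\le i\le j\le k_{\nu+1}. \tag{3.12}$$

The right-hand side tends to zero by (3.1).

Finally we pass to the limit. For $j=0,1,\ldots$, let $l(\nu,j)$ be the first $l\ge k_\nu$ with $\|x_l-x_{k_\nu}\|\ge(1-2^{-j})r$. This index is nondecreasing in $j$ and is at most $k_{\nu+1}$. By a diagonal argument, there is a sequence of good blocks along which $x_{l(\nu,j)}$ converges, for every $j$, to a point $z_j$.

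Because $s_k\to0$, we have $\|z_j-z_0\|=(1-2^{-j})r$, so these points are distinct. They satisfy $f(z_j)=f_*$ and $\|g(z_j)\|\ge\delta$, and (3.12) gives

$$g(z_i)^T(z_j-z_i)=0,\qquad \forall j>i.$$

Hence the affine hull $E_i$ of $\{z_j\mid j\ge i\}$ is tangent to $\{f=f_*\}$ at $z_i$. The subspaces $E_0\supseteq E_1\supseteq\cdots$ are eventually equal to a single subspace $E$, which is tangent at all but finitely many $z_i$. $\square$

Theorem 3.1 and Lemma 3.1(b) identify the two configurations that must be excluded.

**Definition.** A continuously differentiable function $f$ is *flat-free* if

**(F1)** no affine subspace is tangent to one level surface of $f$ at infinitely many points;

**(F2)** relation (3.2) does not hold for any regular point $x$ and any $v\ne0$.

**Theorem 3.2** *Let Assumption A hold and let $f$ be flat-free. Then the iterates of Algorithm 1 satisfy*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.13}$$

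**Proof** Otherwise every accumulation point of $\{x_k\}$ is regular. Lemma 3.1(b) and (F2) then imply $s_k\to0$, and Theorem 3.1 contradicts (F1). $\square$

The condition on $f$ cannot simply be dropped. The example in [13] satisfies Assumption A and its steps obey Rule E, but (3.13) fails.

Our line searches also preserve fast local convergence. The next theorem corresponds to Theorem 3.4 of [9] and does not require $f$ to be flat-free.

**Theorem 3.3** *Let Assumption A hold. Suppose that the iterates of Algorithm 1 have an accumulation point $x^*$ near which $f$ is twice continuously differentiable, with $g(x^*)=0$ and $G(x^*)$ positive definite. Then $x_k\to x^*$. Suppose further that $G$ is Hölder continuous near $x^*$, that $\phi_k=0$, and that Rule B is used with $\sigma_1<1/2$ and $\tau_k^{1/k}\to1$. Then $\lambda_k=1$ for all large $k$ and the convergence is superlinear.*

**Proof** The point $x^*$ is a strict local minimizer, and all accumulation points have the value $f_*$. So some closed ball about $x^*$ contains no other accumulation point. By Lemma 3.1(b), $s_k\to0$ along every subsequence with $x_k\to x^*$. The iterates can therefore leave the ball only finitely often, and $x_k\to x^*$.

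From then on, the iteration takes place where $f$ is uniformly convex. For BFGS steps satisfying (3.3), the convergence is R-linear [1, Theorem 3.1]. Hölder continuity gives $\sum\|y_k-G(x^*)s_k\|/\|s_k\|<\infty$. By [1, Theorem 3.2], this implies $\|(B_k-G(x^*))p_k\|=o(\|p_k\|)$.

Consequently $\|p_k\|=O(\|g_k\|)$ tends to zero R-linearly, so $t_1=1$ in Rule B for large $k$. Taylor's theorem gives $\psi'(1)=o(|\psi'(0)|)$ and $\psi(1)-\psi(0)=(\frac12+o(1))\psi'(0)$. Hence the unit step is accepted, and $\|g_{k+1}\|=o(\|g_k\|)$. This is superlinear convergence because $G(x^*)$ is nonsingular. $\square$

## 4 Generic Convergence

We now show that every function with a locally Lipschitz gradient becomes flat-free under almost every perturbation of a simple form. Fix an integer $m\ge n^2+2$, and let

$$V=\Big\{h(x)=\sum_{i=1}^n\pi_i(\tanh x^{(i)})\ \Big|\ \pi_1,\ldots,\pi_n\text{ are polynomials of degree at most }2m-1\Big\},$$

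where $x^{(i)}$ is the $i$th coordinate of $x$. This space has dimension $n(2m-1)+1$. Its elements and all their derivatives are bounded. For $h\in V^n$, we write $\Phi_h(x)=x+h(x)$.

Call a set of points *separated* if each coordinate is either constant or injective on it.

**Lemma 4.1** *Every infinite subset of $R^n$ contains a separated set of $m$ points. If $z_1,\ldots,z_m$ are distinct and separated, and the columns of $M\in R^{n\times e}$ form a basis of the direction space of their affine hull, then the linear map*

$$h\mapsto\big(h(z_j),\,M^T\nabla h(z_j)\big)_{j=1}^m$$

*maps $V$ onto $R^{m(e+1)}$.*

**Proof** On an infinite set, a coordinate either takes one value infinitely often or takes infinitely many values. So it is constant or injective on an infinite subset. Treating the coordinates in turn proves the first assertion.

Let $J\ne\emptyset$ be the set of coordinates that are injective on $\{z_j\}$. The rows of $M$ outside $J$ vanish, so the rows in $J$ have rank $e$. For each $i\in J$, Hermite interpolation lets us prescribe the value and the derivative of $\pi_i\circ\tanh$ at the $m$ numbers $z_j^{(i)}$. Hence the values $h(z_j)$ and the partial derivatives $\partial_ih(z_j)$, $i\in J$, can be prescribed independently. $\square$

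Since $g$ is only locally Lipschitz, we use the following substitute for a transversality theorem.

**Lemma 4.2** *Let $Z:R^D\times R^T\to R^N$ be locally Lipschitz, and let $\Sigma$ be a set of zeros of $Z$. Suppose that for each point of $\Sigma$ there are a neighborhood $O$, an $N$-dimensional subspace $S\subseteq R^D$ and a constant $c>0$ such that*

$$\|Z(h+w,\vartheta)-Z(h,\vartheta)\|\ge c\|w\| \tag{4.1}$$

*whenever $w\in S$ and both arguments lie in $O$. Then the projection of $\Sigma$ on $R^D$ has Hausdorff dimension at most $D+T-N$.*

**Proof** Write points as $(w,b)$ with $w\in S$ and $b\in S^\perp\times R^T$. Shrink $O$ to a product neighborhood on which $Z$ has a Lipschitz constant $K$. Any two zeros $(w,b)$ and $(w',b')$ in $O$ satisfy

$$c\|w-w'\|\le\|Z(w,b)-Z(w',b)\|=\|Z(w',b')-Z(w',b)\|\le K\|b-b'\|.$$

So the zeros in $O$ form a Lipschitz graph over a subset of a space of dimension $D+T-N$. Countably many such neighborhoods cover $\Sigma$, and Lipschitz maps do not increase Hausdorff dimension. $\square$

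**Theorem 4.1** *Let $f:R^n\to R$ have a locally Lipschitz gradient. Then each of the sets*

$$\{h\in V\mid f+h\text{ is not flat-free}\},\qquad\{h\in V^n\mid f\circ\Phi_h\text{ is not flat-free}\}$$

*has Hausdorff codimension at least $m-n^2-1$. In particular, both have Lebesgue measure zero.*

**Proof** Let $F_h$ denote $f+h$ in the first case and $f\circ\Phi_h$ in the second. We express a failure of (F1) or (F2) by a system of equations and apply Lemma 4.2.

Suppose that $F_h$ violates (F1). By Lemma 4.1 we can select $m$ separated points of tangency $z_1,\ldots,z_m$. Their affine hull $E$ is still tangent at each of them, and its dimension $e$ satisfies $1\le e\le n-1$. It is a graph over some $e$ coordinates. Thus

$$E=\{M\eta+\bar x\mid\eta\in R^e\},$$

where the corresponding $e$ rows of $(M,\bar x)$ equal $(I,0)$ and the other $(e+1)(n-e)$ entries are free. There are finitely many choices of $e$ and of these coordinates, so it suffices to treat one.

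Let $\vartheta$ consist of the free entries, of vectors $\eta_1,\ldots,\eta_m\in R^e$, and of a number $c$. Define

$$Z(h,\vartheta)=\big(F_h(z_j)-c,\ M^T\nabla F_h(z_j)\big)_{j=1}^m,\qquad z_j=M\eta_j+\bar x. \tag{4.2}$$

This map is locally Lipschitz. Here $T=(e+1)(n-e)+me+1$ and $N=m(e+1)$, so

$$N-T\ge m-n^2-1. \tag{4.3}$$

Let $\Sigma$ be the set of zeros of $Z$ that arise as just described. Fix $(h^0,\vartheta^0)\in\Sigma$, with points $z_j^0$ and matrix $M^0$. We verify (4.1) near this point.

If $F_h=f+h$, then $Z(h+w,\vartheta)-Z(h,\vartheta)$ is a linear map of $w$ that depends only on $\vartheta$, and continuously so. It is onto at $\vartheta^0$ by Lemma 4.1. Any complement $S$ of its kernel at $\vartheta^0$ then satisfies (4.1).

If $F_h=f\circ\Phi_h$, then $\nabla F_h=(D\Phi_h)^Tg(\Phi_h)$. The points $z_j^0$ are regular for $F_{h^0}$, so the vectors $b_j=g(\Phi_{h^0}(z_j^0))$ are nonzero. Let $t=(t_j,t_j')_{j=1}^m$ with $t_j\in R$ and $t_j'\in R^e$. Applying Lemma 4.1 to each component, we can choose $w_t\in V^n$, linear in $t$, such that

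$$w_t(z_j^0)=t_jb_j,\qquad Dw_t(z_j^0)M^0=b_j(t_j')^T.$$

These functions form a subspace $S$ of dimension $N$. Let $o(1)$ denote quantities that tend to zero uniformly as the neighborhood $O$ shrinks. When $h$ is replaced by $h+w_t$, the first entry of the $j$th pair in (4.2) changes by

$$f(\Phi_h(z_j)+w_t(z_j))-f(\Phi_h(z_j))=\|b_j\|^2t_j+o(1)\|t\|.$$

By the local Lipschitz continuity of $g$, the second entry changes by

$$\begin{aligned}&(Dw_t(z_j)M)^Tg(\Phi_{h+w_t}(z_j))+(D\Phi_h(z_j)M)^T\big[g(\Phi_{h+w_t}(z_j))-g(\Phi_h(z_j))\big]\\&\qquad=\|b_j\|^2t_j'+O(|t_j|)+o(1)\|t\|.\end{aligned}$$

The first relation bounds $t_j$, and the second then bounds $t_j'$. Hence, for some constant $K$,

$$\|t\|\le K\|Z(h+w_t,\vartheta)-Z(h,\vartheta)\|+o(1)\|t\|.$$

This gives (4.1) when $O$ is small. In both cases, Lemma 4.2 and (4.3) give the asserted codimension for the set of $h$ violating (F1).

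Now suppose that $F_h$ violates (F2) at a regular point $x$. After dividing $v$ by a power of two, all the points $z_j=x+2^{-j}v$, $j=1,\ldots,m$, are regular. They are distinct and collinear, hence separated. Take

$$\vartheta=(x,v,c),\qquad Z(h,\vartheta)=\big(F_h(x+2^{-j}v)-c\big)_{j=1}^m.$$

Then $N=m$ and $T=2n+1\le n^2+1$, so (4.3) holds again. The argument above, with the derivative entries and the variables $t_j'$ omitted, verifies (4.1). Lemma 4.2 completes the proof. $\square$

Let $V_0$ be the set of $h\in V^n$ with $\sup_x\|Dh(x)\|<1/2$. It is an open neighborhood of zero. For $h\in V_0$, the map $\Phi_h$ is a smooth diffeomorphism of $R^n$ by the contraction principle and the inverse function theorem. We can now state the main result.

**Theorem 4.2** *Let $f:R^n\to R$ be any function with a locally Lipschitz gradient.*

*(a) For almost every $h\in V$, every run of Algorithm 1 on $f+h$ whose initial level set is bounded satisfies*

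$$\liminf_{k\to\infty}\|\nabla(f+h)(x_k)\|=0.$$

*If $f(x)\to\infty$ as $\|x\|\to\infty$, this includes all starting points.*

*(b) For almost every $h\in V_0$, the following holds for every $x_0$ such that $\{x\mid f(x)\le f(x_0)\}$ is bounded. If $\{\xi_k\}$ is any run of Algorithm 1 on $f\circ\Phi_h$ with $\Phi_h(\xi_0)=x_0$, then the points $x_k=\Phi_h(\xi_k)$ have decreasing values $f(x_k)$ and satisfy*

$$\liminf_{k\to\infty}\|g(x_k)\|=0.$$

*In both parts, the exceptional set of $h$ has Hausdorff codimension at least $m-n^2-1$. It does not depend on the starting point, on $B_0$, on the parameters of the algorithm, or on the stepsizes chosen in Step 2.*

**Proof** Part (a) follows from Theorems 3.2 and 4.1, and its last sentence follows from the boundedness of $h$.

In part (b), the function $f\circ\Phi_h$ has a locally Lipschitz gradient. Its initial level set is bounded because $h$ is bounded. Theorems 3.2 and 4.1 therefore apply to it, and it remains to note that $\|g(x_k)\|\le2\|\nabla(f\circ\Phi_h)(\xi_k)\|$. $\square$

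**Remark.** Suppose that every search stops at the first positive stationary point. By Dixon's theorem [6], the iterates are then the same for all choices $\phi_k\in[0,1]$. For this search, Theorems 3.2 and 4.2 thus hold for the DFP method too, and the conclusion of Powell's two-variable theorem [17] holds in every dimension for almost every function. We make no claim for DFP with inexact searches; see [10] on the nonconvergence of that method.

## 5 Conclusion

For locally Lipschitz gradients and bounded level sets, we have shown that the unmodified BFGS update, used with Rule E, B or C, gives $\liminf\|g_k\|=0$ unless a level surface of the objective function has one of two degeneracies. Almost every perturbation in $V$ removes both, and so does almost every change of variables in $V_0$. The conclusion that Li and Fukushima obtained by skipping updates is therefore available, with probability one, from a single random change of variables made before the iteration starts. This gives a partial explanation of the reliability of the ordinary method that they observed.

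Our theorems give no global rate, and they do not assert that the whole sequence of gradients tends to zero. They do not cover Armijo or weak Wolfe searches. For unrestricted strong Wolfe steps, they show only that a failing run on a flat-free function must take infinitely many steps whose lengths are bounded away from zero.
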